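\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\title{\bf A direct proof of the rate of convergence for estimating the
largest minimizer in the non-unique case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an objective function on the unit interval that vanishes up to an
unknown point and grows afterwards. Hu\v{s}kov\'a, Neumeyer and Selk estimate
this point by integrating the indicator that an empirical objective function
lies below a threshold. Their main theorem gives the rate of convergence. We
prove the theorem from two one-line inequalities, which show where the
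indicator equals one and where it equals zero. The resulting error bound is
one-sided, holds sample by sample and is sharp. For a gradual change in a
non-negative regression function, the same argument also removes the need for
empirical process theory.
\end{abstract}

\section{Introduction}

We give a short proof of the main theorem of \citet[Theorem 2.1]{HNS}, which
concerns estimation of the largest minimizer $\vartheta_0$ of an objective
function $M$ on $[0,1]$. The problem arises when a regression function is zero
on $[0,\vartheta_0]$ and then leaves zero gradually. The natural objective
functions are then flat on $[0,\vartheta_0]$, and a minimizer of an empirical
version $M_n$ need not be close to $\vartheta_0$. Their estimator is instead
the Lebesgue measure of the set on which $M_n$ does not exceed a small
threshold.

The only proof of the theorem in this generality that we know of is the
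original one. It bounds the absolute estimation error by two random integrals,
reduces these to a deterministic integral through a chain of probability
inequalities, and evaluates that integral. These steps can be omitted. A
function on $[0,1]$ with values in $\{0,1\}$ that equals one up to $a$ and
zero beyond $b$ has an integral between $a$ and $b$, and the assumptions of
the theorem supply $a$ and $b$ directly.

The ideas involved have been used before. An integrated indicator was proposed
as an estimator of a gradual change point by \cite{VD}, for locally stationary
time series. Their Theorem 5.3 gives the rate when the objective function
grows like a power. In their Section 5.4 they note that the estimator can be
too small only if the threshold is exceeded before the change point, and this
is the lower half of our argument. The upper half uses an inequality that also
appears within the proof of \cite{HNS}. More generally, enclosing an empirical
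level set between two deterministic sets is a standard device. It underlies
the consistency results of \cite{MT} and \cite{CHT} for sets of minimizers.
For level sets of densities see \cite{QP}, and see \cite{RV} for the use of a
shifted threshold to capture flat parts. Recently
\citet[Proposition 3]{Heinrichs} used such an enclosure to obtain consistency
of an estimator of a smallest minimizer. We claim no novelty for the device.
Our point is that, applied to the integrand, it is already the whole proof of
the theorem. No distance between sets and no polynomial growth condition is
needed, and we use no result from the papers above.

Section \ref{sec2} states the theorem, in a slightly stronger form, and
compares the two proofs. Section \ref{sec3} treats a gradual change in
nonparametric regression, and Section \ref{sec4} concludes. Complete proofs
are collected in the appendix.

\section{General error bound}\label{sec2}

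Let $M:[0,1]\to\mathbb{R}$ be deterministic, let $M_n$ be a random function on
$[0,1]$ with measurable paths, and let $t_n>0$ be numbers with $t_n\to0$. The
estimator is
\begin{equation}\label{est}
\hat\vartheta_n=\int_0^1 I\{M_n(\vartheta)\le t_n\}\,d\vartheta ,
\end{equation}
with $I\{\cdot\}$ the indicator. We write
$$
E_n=\Big\{\sup_{\vartheta\in[0,1]}|M_n(\vartheta)-M(\vartheta)|\le t_n\Big\}.
$$
As usual, $E_n$ and $\hat\vartheta_n$ are taken to be measurable.

\begin{theo}\label{theo1}
Let $0\le\vartheta_0<\vartheta_0+\Delta\le1$. Suppose that $M$ is continuous
and non-decreasing, vanishes on $[0,\vartheta_0]$ and increases strictly on
$(\vartheta_0,\vartheta_0+\Delta)$. For every $n$ with
$2t_n<M(\vartheta_0+\Delta)$ put $\delta_n=M^{-1}(2t_n)-\vartheta_0$. Then
\begin{equation}\label{bound}
\vartheta_0\le\hat\vartheta_n\le\vartheta_0+\delta_n\qquad\mbox{on }E_n .
\end{equation}
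In particular, if $\P(E_n)\to1$, then
$\hat\vartheta_n=\vartheta_0+O_{\P}(\delta_n)$.
\end{theo}

The last sentence is Theorem 2.1 of \cite{HNS}, under the same assumptions.
As there, $M^{-1}$ is the inverse of the continuous increasing bijection
$M:[\vartheta_0,\vartheta_0+\Delta]\to[0,M(\vartheta_0+\Delta)]$. Thus
$\delta_n$ is defined for all large $n$, lies in $(0,\Delta)$ and tends to
zero, so the estimator is consistent. See Appendix \ref{proof1} for the proof.

\begin{example}\label{sharp}\rm
The interval in (\ref{bound}) cannot be shortened for any $M$ as in the
theorem. For $s\in[0,2t_n]$ take $M_n=M+t_n-s$. Then $E_n$ holds and
$$
\hat\vartheta_n=\int_0^1I\{M(\vartheta)\le s\}\,d\vartheta=M^{-1}(s).
$$
As $s$ varies, this takes every value in $[\vartheta_0,\vartheta_0+\delta_n]$.
\end{example}

\begin{rem}\rm
The proof in \citet[Appendix A.1]{HNS} is also elementary. It has three
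stages. First, $\hat\vartheta_n-\vartheta_0$ is written as the integral of a
difference of indicators and split at $\vartheta_0$, which bounds
$|\hat\vartheta_n-\vartheta_0|$ by
$$
\int_0^{\vartheta_0}I\{M_n(\vartheta)-M(\vartheta)>t_n\}\,d\vartheta
+\int_0^1I\{M_n(\vartheta)\le t_n\}I\{M(\vartheta)>0\}\,d\vartheta .
$$
Second, three successive bounds on
$\P(|\hat\vartheta_n-\vartheta_0|>K\delta_n)$ restrict to $E_n$, remove the
first integral and replace the second by
$\int_0^1I\{0<M(\vartheta)\le2t_n\}\,d\vartheta$. Third, this integral is
evaluated and $K$ is chosen.

We keep only the pointwise comparison of $M_n$ with $M$ and the fact that $M$
exceeds $2t_n$ beyond $M^{-1}(2t_n)$. There is no error decomposition, no
auxiliary integral and no chain of probability bounds. Since the absolute
error is never formed, we also learn its sign:
$\P(\hat\vartheta_n\ge\vartheta_0)\to1$. This agrees with the overestimation
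reported in their simulations.
\end{rem}

\begin{rem}\rm
The proof of (\ref{bound}) uses just two properties of $M$, namely $M\le0$ on
$[0,\vartheta_0]$ and $M>2t_n$ on $(\vartheta_0+\delta_n,1]$. So (\ref{bound})
holds for every $M$ and $\delta_n\ge0$ with these properties, whether or not
$M$ is continuous or monotone. This includes the extension in Remark 2.4 of
\cite{HNS}. As the argument concerns one sample at a time, $t_n$ and
$\delta_n$ in (\ref{bound}) may also depend on the data.
\end{rem}

\section{Application to gradual change point estimation}\label{sec3}

This section is not needed for Theorem \ref{theo1}. It shows that the same
reasoning simplifies the first application in \cite{HNS}, their method (1).
Let
$$
Y_i=m(X_i)+\eps_i,\qquad i=1,\dots,n,
$$
where the pairs $(X_i,\eps_i)$ are independent and identically distributed,
$X_i$ takes values in $[0,1]$ and has a positive density there,
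$E[\eps_i\mid X_i]=0$ and $E[\eps_i^2]=\sigma^2<\infty$. Let $m$ be continuous
and non-negative, zero on $[0,\vartheta_0]$ and positive on
$(\vartheta_0,\vartheta_0+\Delta)$. The method uses
$$
M_n(\vartheta)=\frac1n\sum_{i=1}^nY_iI\{X_i\le\vartheta\},\qquad
M(\vartheta)=E[m(X_1)I\{X_1\le\vartheta\}],
$$
and this $M$ is of the kind required in Theorem \ref{theo1}.

\cite{HNS} obtain $\P(E_n)\to1$ for $\sqrt n\,t_n\to\infty$ from a Donsker
theorem for VC-subgraph classes. We only need to know on which side of $t_n$
the function $M_n$ lies on two intervals. The inequalities of Kolmogorov and
Chebyshev suffice for this, and they give explicit constants.

\begin{prop}\label{prop1}
In this model, for every $n$ with $2t_n<M(\vartheta_0+\Delta)$,
$$
\P\big(\vartheta_0\le\hat\vartheta_n\le\vartheta_0+\delta_n\big)
\ \ge\ 1-\frac{4\sigma^2}{nt_n^2}-\frac{8\|m\|_\infty}{nt_n}.
$$
The right-hand side tends to one if $\sqrt n\,t_n\to\infty$.
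\end{prop}

We prove this in Appendix \ref{proof2}.

\begin{example}\rm
For uniform covariates and $m(x)=(x-\vartheta_0)_+^q$ with $q>0$, one finds
$\delta_n=(2(q+1)t_n)^{1/(q+1)}$. So if $t_n\to0$ and $\sqrt n\,t_n\to\infty$,
then with probability tending to one
$$
0\le\hat\vartheta_n-\vartheta_0\le(2(q+1)t_n)^{1/(q+1)} .
$$
\end{example}

\section{Concluding remarks}\label{sec4}

The rate of the estimator (\ref{est}) comes from the deterministic bound
(\ref{bound}), and probability enters only through the assumption
$\P(E_n)\to1$. By Example \ref{sharp}, nothing more about the value of
$\hat\vartheta_n$ follows from $E_n$ alone. Finer results, such as a limit
distribution, require further information on $M_n-M$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{theo1}}\label{proof1}

The non-decreasing function $M$ equals $2t_n$ at $\vartheta_0+\delta_n$ and
increases strictly near that point, so $M>2t_n$ to the right of it. Hence, if
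$E_n$ occurs,
\begin{align*}
M_n&\le M+t_n=t_n\qquad\mbox{on }[0,\vartheta_0],\\
M_n&\ge M-t_n>t_n\qquad\mbox{on }(\vartheta_0+\delta_n,1].
\end{align*}
The indicator in (\ref{est}) is therefore one on the first interval and zero
on the second, which gives (\ref{bound}). If $\P(E_n)\to1$, then
$\P(|\hat\vartheta_n-\vartheta_0|>\delta_n)\le1-\P(E_n)\to0$.
\hfill$\Box$

\subsection{Proof of Proposition \ref{prop1}}\label{proof2}

We use Kolmogorov's inequality \citep[Theorem 22.4]{Billingsley}: if
$Z_1,\dots,Z_n$ are independent and centered with finite variances, then
$\P(\max_{k\le n}|Z_1+\dots+Z_k|\ge a)\le a^{-2}\sum_{i=1}^nE[Z_i^2]$ for all
$a>0$.

Write $M_n=A_n+S_n$ with
$$
A_n(\vartheta)=\frac1n\sum_{i=1}^nm(X_i)I\{X_i\le\vartheta\},\qquad
S_n(\vartheta)=\frac1n\sum_{i=1}^n\eps_iI\{X_i\le\vartheta\}.
$$
Given the covariates, the errors are independent and centered. Each
$nS_n(\vartheta)$ is a partial sum of them, taken in increasing order of the
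covariates. Applying Kolmogorov's inequality conditionally and then taking
expectations, we get
$$
\P\Big(\sup_{\vartheta\in[0,1]}|S_n(\vartheta)|\ge\frac{t_n}2\Big)
\le\frac{4\sigma^2}{nt_n^2}.
$$
The variable $A_n(\vartheta_0+\delta_n)$ has mean $2t_n$. Since
$m^2\le\|m\|_\infty m$, its variance is at most $2t_n\|m\|_\infty/n$, and
Chebyshev's inequality yields
$$
\P\Big(A_n(\vartheta_0+\delta_n)\le\frac{3t_n}2\Big)
\le\frac{8\|m\|_\infty}{nt_n}.
$$
Suppose that neither of these two events occurs. The function $A_n$ vanishes
on $[0,\vartheta_0]$ and is non-decreasing. Hence $M_n<t_n/2$ on
$[0,\vartheta_0]$, and $M_n>3t_n/2-t_n/2=t_n$ on $(\vartheta_0+\delta_n,1]$.
The indicator in (\ref{est}) is again one on the first interval and zero on
the second, so $\vartheta_0\le\hat\vartheta_n\le\vartheta_0+\delta_n$.
\hfill$\Box$

\end{document}
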